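\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}
\def\tr{{\rm tr}}
\def\tw{{\rm tw}}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\Sy{\mathbb S}
\def\cL{\mathcal L}
\def\cM{\mathcal M}
\def\cN{\mathcal N}

\begin{document}

\begin{center}
{\Large \bf The Sample Size for Precision Matrix Estimation on Any Graph, without a Variable Order or Eigenvalue Bounds}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The modified Cholesky decomposition estimates a $p\times p$ precision matrix with a given graph $G$ without any eigenvalue bound, but even in the best variable order it needs more observations than the treewidth of $G$.
We determine for every graph, up to logarithmic factors, how many Gaussian observations are needed under the entropy loss when all estimators are allowed.
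The answer is $\delta(G)$, the largest number of parameters per dimension among the singular models to which the graphical model contracts.
If $n<\delta(G)$, every estimator has infinite maximum risk.
If $n\ge C\delta(G)\log^2(2p)$, the maximum likelihood estimator attains the parametric rate up to logarithmic factors, uniformly over the model.
The main step shows that $\delta(G)$ equals the Gram dimension of $G$ up to a factor $O(\log p)$.
The exact threshold for finite risk is shown to be minor monotone and polynomially equivalent to the treewidth.
On the square lattice it has order $\sqrt p$, although the maximum likelihood estimator exists from three observations.
For an unknown graph, the same bounds hold under the weaker Bhattacharyya loss for an ensemble estimator that takes exponential time.
\end{abstract}

\section{Introduction}
Sparsity is what makes a large precision matrix estimable from few observations. It is therefore basic to ask how few observations a given pattern of zeros permits.

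Let $x_1,\ldots,x_n$ be independent $N(0,\Omega^{-1})$ vectors in $\R^p$. Write $X=(x_1,\ldots,x_n)$ and $S=XX'/n$.
For a graph $G$ on the $p$ variables, let $\cL_G$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edge set $E(G)$. Its dimension is $s=p+|E(G)|$.
We assume only that $\Omega\in\cL_G$ is positive definite. In particular, the variables may be almost collinear.

One approach is the modified Cholesky decomposition (MCD) of Pourahmadi (1999) \cite{Pou}, which requires an order of the variables.
Verzelen (2010) \cite{Ver} obtained Kullback--Leibler oracle inequalities for a given order, and van de Geer and B\"uhlmann (2013) \cite{GB} studied a search over orders under eigenvalue and signal strength conditions.
Kang and Deng (2017) \cite{KD} proposed to remove the order by averaging Cholesky factors over random permutations. Their analysis assumes bounded eigenvalues and $p\log p=o(n)$.
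Their work raises the question behind this paper. A sparse $\Omega$ may have a much denser Cholesky factor in every order. Is the resulting demand for observations a defect of the decomposition, or must every estimator meet it?

A second line of work asks when the maximum likelihood estimator (MLE) in $\cL_G$ exists.
Buhl (1993) \cite{Buhl} placed the required sample size between the clique number and the treewidth plus one.
Uhler (2012) \cite{Uhl}, Gross and Sullivant (2018) \cite{GS} and Blekherman and Sinn (2019) \cite{BS} related it to generic matrix completion and rigidity. Four observations suffice for planar graphs and three for square lattices \cite{GS}. These results do not bound the error.
Devroye, Mehrabian and Reddad (2020) \cite{DMR} found the minimax total variation rate $\min\{1,\sqrt{s/n}\}$, which needs no eigenvalue bound but is informative only for $n\gtrsim s$.
Misra, Vuffray and Lokhov (2020) \cite{MVL} and Kelner et al. (2020) \cite{KKMM} recovered the graph without condition number bounds, assuming a lower bound on the nonzero partial correlations.
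To our knowledge, the sample size needed to estimate $\Omega$ itself has not been determined for general graphs.

We show that it is governed, up to logarithmic factors, by a count of parameters. The count must be made in all the singular models on the boundary of $\cL_G$, and we call its maximum the contraction density $\delta(G)$.
With fewer than $\delta(G)$ observations, no estimator has bounded entropy risk. When $n/(\delta(G)\log^2(2p))\to\infty$, the MLE for the known graph is uniformly consistent under that loss.
The link between the two statements is a new bound on the rank of positive semidefinite completions.
The results also settle the question on orders. A class of graphs can be estimated with finite maximum entropy risk from a bounded number of observations if and only if suitable orders give Cholesky factors with boundedly many nonzero entries per row.

Section \ref{sec:mcd} recalls the MCD and the loss functions. Section \ref{sec:def} defines the contraction density and the estimators. The main theorems are in Section \ref{sec:theory}, and Section \ref{sec:app} applies them to variable orders. Section \ref{sec:disc} lists what remains open. All proofs are in the Appendix.

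\section{Revisit of Modified Cholesky Decomposition}\label{sec:mcd}
Let $\lambda_1,\ldots,\lambda_p$ be the eigenvalues of $\Omega^{-1}\hat\Omega$, where $\hat\Omega$ is a positive definite estimate. The Kullback--Leibler and entropy losses used in \cite{KD}, and the Bhattacharyya loss, are
\begin{gather*}
\Delta_1=\frac1p\sum_i(\lambda_i-\log\lambda_i-1),\qquad
\Delta_2=\frac1p\sum_i(\lambda_i^{-1}+\log\lambda_i-1),\\
\Delta_0=\frac1p\sum_i\log\frac{(1+\lambda_i)^2}{4\lambda_i}.
\end{gather*}
All three are invariant under linear changes of variables, and $\Delta_0\le\min(\Delta_1,\Delta_2)$.

Given an order, the MCD is $\Omega=T'D^{-1}T$, with $T$ unit lower triangular and $D$ diagonal. Row $j$ of $T$ describes the regression of the $j$th variable on the earlier ones.
Remove the vertices of $G$ from last to first, each time joining the remaining neighbors of the removed vertex. Those neighbors are the regressors that may be needed for that vertex.
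The minimum over orders of the largest number of regressors is the treewidth $\tw(G)$.
Least squares in the best order thus gives a positive definite estimate exactly when $n\ge\tw(G)+1$, almost surely. Its entropy risk is then finite and does not depend on $\Omega$.

Consider the $k\times k$ lattice, $k\ge2$, which has treewidth $k$. The MCD needs $k+1$ observations, while the MLE uses no order and exists from three. This suggests a large gain from avoiding orders. Theorem \ref{thm:graph} shows that on the lattice the gain is at most a constant factor.

\section{The Proposed Measure and Estimators}\label{sec:def}
A \emph{model} is a linear subspace $\cL$ of the space $\Sy^p$ of symmetric matrices that contains a positive definite matrix. Its positive definite members are the possible values of $\Omega$, and we write $s=\dim\cL$.
For a subspace $K\subset\R^p$, let $\cL|_K$ be the space of restrictions to $K$ of the quadratic forms in $\cL$. It is a model on $K$.

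Suppose that $A\in\cL$ is positive semidefinite with kernel $K\ne0$. As $\lambda\to\infty$, the normal law with precision $\Omega+\lambda A$ converges to the normal law on $K$ with precision $\Omega|_K$.
A \emph{contraction} of $\cL$ is any model reached by finitely many such steps $\cL\mapsto\cL|_{\ker A}$, including $\cL$ itself. The \emph{contraction density} is
\begin{equation}\label{eq:delta}
\delta(\cL)=\max\Big\{\frac{\dim(\cL|_K)}{\dim K}:\ \cL|_K\text{ is a contraction of }\cL\Big\}.
\end{equation}
The numerator counts parameters, and the denominator counts the numbers in one observation.
For a graph, $A=e_ie_i'$ deletes a vertex and $A=(e_i-e_j)(e_i-e_j)'$ contracts the edge $ij$. Other choices of $A$ are essential: every minor of a planar graph has fewer than four parameters per vertex, yet $\delta$ is unbounded on lattices.

The \emph{Gram dimension} $g(\cL)$ is the least $g$ with the following property. For every $R\succeq0$ there is $Y\in\R^{p\times g}$ such that $\langle B,YY'\rangle=\langle B,R\rangle$ for all $B\in\cL$, where $\langle A,B\rangle=\tr(AB)$.
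For graphs it was introduced by Laurent and Varvitsiotis (2014) \cite{LV}.

The \emph{estimation threshold} $n^*(\cL)$ is the least $n\ge1$ for which some estimator has $\sup_\Omega\E\Delta_2<\infty$. The supremum is over all positive definite $\Omega\in\cL$. Estimators may be randomized and need not take values in $\cL$.
We write $\delta(G)$, $g(G)$ and $n^*(G)$ when $\cL=\cL_G$.

For a known model we use the MLE, which solves the convex problem
\[
\hat\Omega=\arg\min\{\langle A,S\rangle-\log|A|:\ A\in\cL,\ A\succ0\}.
\]
For an unknown graph we use the following ensemble over all graphs.

\begin{algorithm}\label{alg}\rm ~

\textbf{Step 1}: From the first $\lfloor n/2\rfloor$ observations, compute the MLE $\hat\Omega_H$ for each graph $H$ for which it exists. Give $\cL_H$ the norm $\|A\|_H=\|\hat\Omega_H^{-1/2}A\hat\Omega_H^{-1/2}\|_F$.

\textbf{Step 2}: Let $\mu_H$ be the probability measure on $\cL_H$ with density proportional to $(1+\|A\|_H)^{-\dim\cL_H-1}$. Let $\mu$ be the restriction of $\sum_He^{-p}p^{-|E(H)|}\mu_H$ to positive definite matrices.

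\textbf{Step 3}: Draw $\tilde\Omega$ from the law proportional to $f_A^{1/2}\,\mu(dA)$, where $f_A$ is the likelihood of the remaining observations.
\end{algorithm}

\section{Consistency Property}\label{sec:theory}
Throughout, $c$ and $C$ denote positive absolute constants.
Call a model \emph{$n$-regular} if $B\mapsto BX$ is injective on it for some, and hence almost every, matrix $X$ with $n$ columns. For graphs this says that the generic completion rank is at most $n$ \cite{GS,BS}.
A \emph{limit} of $\cL$ is a model that is the limit, in the Grassmannian, of spaces $Q_k'\cL Q_k$ with $Q_k$ invertible. Being a model, a limit must contain a positive definite matrix.

The first theorem identifies the threshold exactly and shows that the MLE attains it.

\begin{theorem}\label{thm:exact}
For every model $\cL$, the threshold $n^*(\cL)$ is the least $n$ for which all limits of $\cL$ are $n$-regular.
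If $n<n^*(\cL)$, every estimator has $\sup_\Omega\E\Delta_j=\infty$ for $j=0,1,2$.
If $n\ge n^*(\cL)$, the MLE exists almost surely and has $\sup_\Omega\E\Delta_2<\infty$.
\end{theorem}

The main result is that counting parameters is the only obstruction, up to one logarithm.

\begin{theorem}\label{thm:main}
For every model $\cL\subset\Sy^p$,
\[
\delta(\cL)\ \le\ n^*(\cL)\ \le\ g(\cL)\ \le\ \lceil2\delta(\cL)\rceil\log_2(2p).
\]
\end{theorem}

The closest earlier results concern contractions that equal a full space $\Sy^k$. A one-step contraction of this kind is the strong Arnold property, which underlies the invariants of Colin de Verdi\`ere (1998) \cite{CdV} and van der Holst (2003) \cite{vdH}. Such contractions give lower bounds on the Gram dimension \cite{LV}. The last inequality in Theorem \ref{thm:main} is a converse, once full contractions are replaced by dense ones.

One more logarithmic factor makes the risk small.

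\begin{theorem}\label{thm:rate}
Let $\cL\subset\Sy^p$ be a model of dimension $s$, and let $n\ge Cg(\cL)\log(2p)$. For every positive definite $\Omega\in\cL$, the MLE satisfies
\begin{equation}\label{eq:rate}
\E\Delta_2\le C\,\frac{s}{np}\,\{\log^2(2p)+\log n\}.
\end{equation}
\end{theorem}

By Theorem \ref{thm:main}, a sample size of order $\lceil\delta(\cL)\rceil\log^2(2p)$ is enough. For comparison, Wilks' theorem gives $np\Delta_2\to\chi^2_s$ in distribution for fixed $p$, so \eqref{eq:rate} is the parametric rate up to the logarithms.
For graphs we have $1\le s/p\le\delta(G)\le p$. Hence, along any sequence of graphs, $\sup_\Omega\E\Delta_2$ is infinite for every estimator if $n<\delta(G)$, and tends to zero for the MLE if $n/(\delta(G)\log^2(2p))\to\infty$.

Under the loss $\Delta_0$ the graph need not be known.

\begin{theorem}\label{thm:adapt}
For every graph $G$ with $n\ge Cg(G)\log(2p)$ and every positive definite $\Omega\in\cL_G$, the output of Algorithm \ref{alg} satisfies
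\[
\E\Delta_0\le C\,\frac{p+|E(G)|}{np}\,\{\log^2(2p)+\log n\}.
\]
\end{theorem}

\section{Application}\label{sec:app}
We now compare the threshold with the $\tw(G)+1$ observations used by the best variable order.

\begin{theorem}\label{thm:graph}~
\begin{enumerate}
\item[(a)] If $H$ is a minor of $G$, then $n^*(H)\le n^*(G)$. Also $n^*(G)\le\min\{\tw(G)+1,\sqrt{2s}\}$.
\item[(b)] The $k\times k$ lattice has $\lfloor k/2\rfloor\le n^*\le k+1$.
\item[(c)] Every graph has $n^*(G)\ge c\,\tw(G)^{1/10}$. If $G$ excludes a fixed graph $H$ as a minor, then $n^*(G)\ge c_H\tw(G)$, where $c_H>0$ depends only on $H$.
\item[(d)] $n^*(G)\le2$ if and only if $G$ is a forest; $n^*(G)\le3$ if and only if $G$ has no $K_4$ minor; and $n^*(G)\le4$ if and only if $G$ has neither $K_5$ nor $K_{2,2,2}$ as a minor.
\end{enumerate}
\end{theorem}

On planar graphs, therefore, no estimator improves on the sample size of the best MCD by more than a constant factor. On general graphs the gain is at most polynomial.
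A polynomial gain does occur. Expanders of bounded degree have treewidth of order $p$, so every order needs about $p$ observations, whereas $n^*=O(\sqrt p)$.

\section{Discussion}\label{sec:disc}
Without eigenvalue bounds, the difficulty of a zero pattern is determined by its densest contraction. It can be much greater than the number of edges per vertex, or the existence of the MLE, would suggest. The lower bounds use ill-conditioned matrices. They show that for $n<n^*$, any risk bound under an eigenvalue condition must diverge as that condition is relaxed.

Several points remain open. We do not know whether the logarithms in Theorems \ref{thm:main} and \ref{thm:rate} are necessary. Our lower bounds cover $\Delta_1$, but our upper bounds do not. Algorithm \ref{alg} takes exponential time, and we give no efficient method for computing $\delta(G)$, although neither estimator requires its value. Finally, the exponent $1/10$ in Theorem \ref{thm:graph} comes from the excluded grid theorem, and expanders show that it cannot exceed $1/2$.

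\section{Appendix}
We use three published tools.

\begin{enumerate}
\item[(F1)] A semialgebraic surjection has a semialgebraic right inverse. The domain of a semialgebraic map is a finite union of smooth manifolds on which the map is smooth. Semialgebraic maps do not increase dimension, and injective ones preserve it. Two semialgebraic sets whose fibers over each point of a common base have equal dimensions have the same dimension. See \cite{BCR}.
\item[(F2)] If $f\not\equiv0$ is a polynomial of degree at most $k$ in a standard normal vector, then $\Pr(|f|\le t\,\E|f|)\le Ck\,t^{1/k}$ for $t>0$. See Carbery and Wright (2001) \cite{CW}.
\item[(F3)] For independent copies $V_i$ of a random $s\times s$ matrix $V\succeq0$ and $u>0$, we have $\Pr\{\lambda_{\min}(\sum_{i\le n}V_i)\le t\}\le s\,e^{ut}\|\E e^{-uV}\|^n$. See Tropp (2012) \cite{Tro}.
\end{enumerate}

Replacing $\cL$ by $Q'\cL Q$ with $Q$ invertible does not change $\delta$, $g$ or the minimax risks, and the MLE is equivariant. So we may assume that $I\in\cL$, or that $\Omega=I$, when convenient.
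We write $\pi$ for the orthogonal projection of symmetric matrices onto the model at hand. The differential of $\phi(X)=\pi(XX')$ has adjoint $B\mapsto2BX$. By Sard's theorem,
\begin{equation}\label{eq:sard}
\text{a model is $n$-regular if and only if $\phi(\R^{p\times n})$ has nonempty interior in it.}
\end{equation}

The first lemma is the main step. Its second-order perturbation is familiar from the analysis of low-rank semidefinite programming \cite{BVB}. Here it is used to push a remainder into a small contraction.

\begin{lemma}\label{lem:rank}
For every model $\cL$ of dimension $s$ and every integer $N\ge1$,
\[
g(\cL)\le N+\max\{g(\cL|_K):\ K=\ker A,\ 0\preceq A\in\cL,\ \dim K\le s/N\},
\]
where $g(\cL|_K)=0$ for $K=0$.
\end{lemma}

\begin{proof}
Assume $I\in\cL$. Fix $R_0\succeq0$ and $\varepsilon>0$, and minimize
\[
\Phi(Y,R)=\frac1{2\varepsilon}\|\pi(YY'+R-R_0)\|_F^2+\tr R
\]
over $Y\in\R^{p\times N}$ and $R\succeq0$. Since $I\in\cL$, the map $\pi$ preserves traces. Hence $\Phi$ is coercive and has a minimizer $(Y,R)$. Comparison with $(0,R_0)$ gives
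\begin{equation}\label{eq:resid}
\|\pi(YY'+R-R_0)\|_F^2\le2\varepsilon\,\tr R_0.
\end{equation}
Put $B=\varepsilon^{-1}\pi(YY'+R-R_0)$ and $A=I+B\in\cL$. Optimality in $R$ gives $A\succeq0$ and $\langle A,R\rangle=0$. Thus the range of $R$ lies in $K=\ker A$.

Suppose $N\dim K>s$. Then some nonzero $Z\in\R^{p\times N}$ with columns in $K$ solves the $s$ linear equations $\pi(YZ'+ZY')=0$. As $BZ=-Z$,
\[
\Phi(Y+tZ,R)-\Phi(Y,R)=t^2\langle B,ZZ'\rangle+O(t^4)=-t^2\|Z\|_F^2+O(t^4).
\]
This contradicts minimality, so $\dim K\le s/N$.

We can replace $R$ by a positive semidefinite matrix of rank at most $g(\cL|_K)$ without changing $\pi(R)$. By \eqref{eq:resid}, $\pi(R_0)$ is then the limit as $\varepsilon\to0$ of projections of positive semidefinite matrices whose ranks obey the claimed bound. Their traces are bounded, so a subsequence converges to a matrix as required.
\end{proof}

The next lemma uses a rescaling in the spirit of Colin de Verdi\`ere's proof of minor monotonicity \cite{CdV}. Note that a limit of a limit of $\cL$ is a limit of $\cL$.

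\begin{lemma}\label{lem:split}
If $\cN\subset\Sy^k$ is a contraction of $\cL$, then some limit of $\cL$ contains all block diagonal matrices $B\oplus tI_{p-k}$ with $B\in\cN$ and $t\in\R$.
\end{lemma}

\begin{proof}
For one step, choose coordinates with $A=0\oplus I$, and put $Q=I\oplus\varepsilon I$. The space $Q'\cL Q$ contains $A$. For $B\in\cL$ we have $Q'BQ\to B|_K\oplus0$ as $\varepsilon\to0$. Any subsequential limit of these spaces contains the stated matrices, and hence is a model.
For a further step, given by $A_1\succeq0$ in $\cL|_K$, apply the same argument to the member $A_1\oplus I$ of that limit. Continue by induction.
\end{proof}

\begin{lemma}\label{lem:face}
Suppose that a model $\cN\subset\Sy^k$ is not $n$-regular, but all its contractions to proper subspaces are. Then there is a nonempty open set of $X\in\R^{k\times n}$ for which $AX=0$ has a nonzero positive semidefinite solution $A\in\cN$.
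\end{lemma}

\begin{proof}
Let $s=\dim\cN$ and $\mathcal C=\{\pi(R):R\succeq0\}$. This is a closed convex cone with nonempty interior in $\cN$. A matrix $A\in\cN$ is nonnegative on $\mathcal C$ exactly when $A\succeq0$. So the boundary $\partial\mathcal C$, of dimension $s-1$, is the union of the exposed faces
\[
\mathcal F_K=\{\pi(R):R\succeq0,\ {\rm range}(R)\subset K\},
\]
where $K$ runs over the kernels of nonzero $A\succeq0$ in $\cN$. Since $K=\{x:\pi(xx')\in\mathcal F_K\}$, distinct kernels give distinct faces, and their relative interiors are disjoint.

Let $\mathcal R=\phi(\R^{k\times n})$. By the hypothesis and \eqref{eq:sard}, $\mathcal R\cap{\rm relint}\,\mathcal F_K$ has the same dimension as $\mathcal F_K$. This is also true for $K=0$. By (F1), the semialgebraic sets
\[
\{(K,\sigma):\sigma\in\mathcal F_K\}\quad\text{and}\quad\{(K,\sigma):\sigma\in\mathcal R\cap{\rm relint}\,\mathcal F_K\}
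\]
have equal dimensions. The first projects onto $\partial\mathcal C$, and the second projects injectively into $\mathcal R\cap\partial\mathcal C$. Hence $\mathcal R\cap\partial\mathcal C$ has dimension $s-1$. It contains a manifold $\mathcal V$ of that dimension on which $\phi$ has a smooth right inverse $\psi$.

Take $\sigma_0\in\mathcal V$ and $X_0=\psi(\sigma_0)$. The rank of $d\phi$ is at least $s-1$ at $X_0$. It is at most $s-1$ everywhere, because $\cN$ is not $n$-regular.
By the constant rank theorem, $\phi$ maps a neighborhood of $X_0$ onto a manifold of dimension $s-1$. That manifold contains a neighborhood of $\sigma_0$ in $\mathcal V$, which must be open in it.
Thus $\phi(X)\in\partial\mathcal C$ for all $X$ near $X_0$. A supporting hyperplane gives a nonzero $A\succeq0$ in $\cN$ with $\langle A,XX'\rangle=0$, that is, $AX=0$.
\end{proof}

\begin{lemma}\label{lem:lower}
Suppose that $\cL$ has a limit $\cM$ such that, for a nonempty open set of $X\in\R^{p\times n}$, some nonzero $A\succeq0$ in $\cM$ has $AX=0$. Then every estimator has $\sup_\Omega\E\Delta_j=\infty$ over $\cL$, for $j=0,1,2$.
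\end{lemma}

\begin{proof}
Assume $I\in\cM$. By (F1), on a small closed ball $U$ we can choose a smooth solution $A(X)$ of constant rank $r$ and operator norm one. After shrinking $U$, write $A(X)=F(X)F(X)'$ with $F$ a smooth $p\times r$ matrix of rank $r$.

Put $h(Z,X)=F(Z)'X\in\R^{r\times n}$. Differentiating $h(X,X)=0$ shows that the differential of $h$ in $Z$, at $Z=X$, is $\dot Z\mapsto-F(X)'\dot Z$. This map is onto. By the inverse function theorem there are $a>0$ and a ball $U_0\subset U$ such that
\begin{equation}\label{eq:vol}
{\rm vol}\{Z\in U:\|h(Z,X)\|_F\le\varepsilon\}\ge a\,\varepsilon^{rn}
\end{equation}
for all $X\in U_0$ and all small $\varepsilon$, uniformly in $X$.

Compare $\Omega_0=I$ with $\Omega_Z=I+\lambda A(Z)$, where $Z$ is uniform on $U$. The likelihood ratio of the mixture to $\Omega_0$ is
\[
\E_Z\big[\,|I+\lambda A(Z)|^{n/2}\exp\{-\lambda\|h(Z,X)\|_F^2/2\}\big].
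\]
The determinant is at least a fixed multiple of $\lambda^r$. Taking $\varepsilon=\lambda^{-1/2}$ in \eqref{eq:vol} shows that the ratio is bounded below on $U_0$, uniformly in large $\lambda$. So the integral of the minimum of the two sampling densities is at least some $\beta>0$ that does not depend on $\lambda$.

Let $d(\Omega,\Omega')=\max_i|\log\lambda_i(\Omega^{-1}\Omega')|$. This is a metric, and $d(\Omega_0,\Omega_Z)=\log(1+\lambda)$.
Fix $\lambda$, and project the compact set of matrices $\Omega_0,\Omega_Z$ onto a space $Q'\cL Q$ close to $\cM$. If it is close enough, the projections are positive definite, the distances are at least $\log\lambda$, and the overlap is at least $\beta/2$.
Any estimate is at distance at least $\frac12\log\lambda$ either from the projection of $\Omega_0$ or from the projections of all the $\Omega_Z$. Le Cam's argument gives
\[
\sup_\Omega\E\,d(\hat\Omega,\Omega)\ge(\beta/8)\log\lambda
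\]
for every estimator over $Q'\cL Q$, and so for every estimator over $\cL$. Let $\lambda\to\infty$ and use $p\Delta_j\ge d-2$.
\end{proof}

For the upper bounds take $\Omega=I\in\cL$, and define
\[
\gamma=\min\{\tr(BSB):B\in\cL,\ \|B\|_F=1\}.
\]
We also use the following fact. On a Euclidean space of dimension $s$ with unit ball of volume $v_s$, the function $v_s^{-1}(1+\|A\|)^{-s-1}$ is a probability density. A ball with center $A_0$ and radius $\eta$ therefore has mass at least
\begin{equation}\label{eq:mass}
\eta^s(1+\|A_0\|+\eta)^{-s-1}.
\end{equation}

\begin{lemma}\label{lem:mle}
If $\gamma>0$ almost surely, the MLE exists almost surely, $\|\hat\Omega\|_F\le p/\gamma$, $\tr\,\hat\Omega^{-1}=\tr S$, and
\[
\E\Delta_2\le\frac2{np}\big\{1+s\log(np)+(s+1)\E\log(3+p/\gamma)\big\}.
\]
\end{lemma}

\begin{proof}
For $A\succeq0$ in $\cL$ we have $\gamma\|A\|_F^2\le\tr(ASA)\le\|A\|_F\langle A,S\rangle$. So the objective is coercive and the MLE exists.
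The likelihood equation $\pi(\hat\Omega^{-1})=\pi(S)$ gives $\langle\hat\Omega,S\rangle=p$ and $\tr\,\hat\Omega^{-1}=\tr S$. Hence $\|\hat\Omega\|_F\le p/\gamma$.
It also shows that the log-likelihood ratio $\ell(A)=\frac n2\{\log|A|-\langle A-I,S\rangle\}$ satisfies $\ell(\hat\Omega)=np\Delta_2/2$.

Let $\eta=1/(np)$. Each $A$ in the ball of $\cL$ with center $\hat\Omega+\eta I$ and radius $\eta$ satisfies $\hat\Omega\preceq A\preceq\hat\Omega+2\eta I$. So $\ell(A)\ge\ell(\hat\Omega)-\tr S/p$ on that ball.
Let $J$ be the integral of $e^{\ell(A)}$ over positive definite $A\in\cL$, against the density above. By \eqref{eq:mass},
\[
\log J\ge\ell(\hat\Omega)-\tr S/p-s\log(np)-(s+1)\log(3+p/\gamma).
\]
Finally, $\E\log J\le\log\E J\le0$ and $\E\,\tr S=p$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:exact}]
Suppose some limit of $\cL$ is not $n$-regular. Among its contractions that are not $n$-regular, choose one, $\cN\subset\Sy^k$, with $k$ least. Lemma \ref{lem:face} applies to $\cN$. By Lemma \ref{lem:split}, some limit of $\cL$ contains $\cN\oplus0$. That limit satisfies the hypothesis of Lemma \ref{lem:lower}, so all three maximum risks are infinite.

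Suppose instead that all limits are $n$-regular. The limits that contain $I$ form a compact set $\mathcal Z$, which includes $\Omega^{-1/2}\cL\,\Omega^{-1/2}$ for every positive definite $\Omega\in\cL$.
For a model in $\mathcal Z$, let $\Gamma$ be the matrix of the form $\tr(BSB)$ in an orthonormal basis, with $X$ standard normal. Then $|\Gamma|$ is a nonzero, nonnegative polynomial in $X$ of degree $2s$. Its mean is continuous and positive on $\mathcal Z$, and so is bounded below.
Since $\gamma\ge|\Gamma|/(\tr S)^{s-1}$, (F2) bounds $\E\log(3+p/\gamma)$ uniformly over $\mathcal Z$. Lemma \ref{lem:mle} then bounds the risk of the MLE.

An $n$-regular model is $(n+1)$-regular, and every model is $p$-regular. The two cases therefore prove the theorem.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
If $n<\delta(\cL)$, some contraction $\cN\subset\Sy^k$ has dimension greater than $nk$, and so is not $n$-regular. Neither is the limit given by Lemma \ref{lem:split}. Hence $n<n^*(\cL)$.

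Next let $n=g(\cL)$, and let $\cM=\lim\cL_k$ be a limit, with $\cL_k=Q_k'\cL Q_k$. Given $R\succeq0$, choose $Y_k\in\R^{p\times n}$ with $Y_kY_k'-R$ orthogonal to $\cL_k$.
There are $A_k\in\cL_k$ converging to a positive definite matrix, and $\langle A_k,Y_kY_k'\rangle=\langle A_k,R\rangle$. So the $Y_k$ are bounded, and a convergent subsequence shows that $g(\cM)\le n$. By \eqref{eq:sard}, $\cM$ is $n$-regular. Hence $n^*(\cL)\le g(\cL)$.

Finally let $N=\lceil2\delta(\cL)\rceil$. A contraction on a space of dimension $k$ has dimension at most $Nk/2$. By Lemma \ref{lem:rank}, its Gram dimension exceeds by at most $N$ that of a contraction on a space of dimension at most $k/2$. The dimension reaches zero after at most $\lfloor\log_2p\rfloor+1$ steps.
\end{proof}

Theorem \ref{thm:rate} requires a quantitative replacement for compactness. In Lemmas \ref{lem:count}--\ref{lem:gamma}, let $\Omega=I\in\cL$, $g=g(\cL)$ and $\varepsilon=1/(512p^2)$. Write $\Pi_W$ for the orthogonal projection onto $W\subset\R^p$.

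\begin{lemma}\label{lem:count}
If subspaces $\mathcal B\subset\cL$ and $W\subset\R^p$ satisfy $\|(I-\Pi_W)B\|_F\le\varepsilon\|B\|_F$ for all $B\in\mathcal B$, then $\dim\mathcal B\le2g\dim W$.
\end{lemma}

\begin{proof}
For each $H$ in the unit ball of $\mathcal B$ we have $I+H\succeq0$. Choose $Y\in\R^{p\times g}$ with $\pi(YY')=I+H$. Then $\|Y\|_F^2=\tr(I+H)\le2p$. For two such pairs, $B=H-\tilde H$ satisfies
\[
\|B\|_F^2=\tr\{(Y+\tilde Y)'B(Y-\tilde Y)\}
\le\|B\|_F\big\{\sqrt{8p}\,\|\Pi_W(Y-\tilde Y)\|_F+8p\varepsilon\big\}.
\]
The unit ball contains at least $(32p)^{\dim\mathcal B}$ points at mutual distances at least $1/(32p)=16p\varepsilon$. The corresponding matrices $\Pi_WY$ are at mutual distances at least $\varepsilon\sqrt{8p}$. They lie in a ball of radius $\sqrt{2p}$ in dimension $g\dim W$. Comparing volumes,
\[
(32p)^{\dim\mathcal B}\le(1+1/\varepsilon)^{g\dim W}\le(32p)^{2g\dim W}.\qedhere
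\]
\end{proof}

The following weights are a constrained version of the isotropic scaling of Forster (2002) \cite{For}.

\begin{lemma}\label{lem:weight}
There are a matrix $P$ with $e^{-C\log^2(2p)}I\preceq P\preceq I$ and a basis $B_1,\ldots,B_s$ of $\cL$, orthonormal for the norm $\|P^{1/2}B\|_F$, such that
\[
\Lambda:=\sum_aP^{1/2}B_a^2P^{1/2}\preceq\tau I,\qquad\tau=5g.
\]
\end{lemma}

\begin{proof}
Put $\theta=s/\varepsilon^2$, $L=\lfloor\log_2p\rfloor+1$ and $t_0=\theta^{-L}\ge e^{-C\log^2(2p)}$. Let $\Gamma(P)$ be the matrix of the form $\tr(BPB)$ in a fixed basis of $\cL$.
Choose $P$ to maximize $\tau\log|P|-\log|\Gamma(P)|$ subject to $t_0I\preceq P\preceq I$, and take an orthonormal basis as in the statement.
The gradient of the objective is $\tau P^{-1}-\sum_aB_a^2$. At the maximum it equals $N_1-N_0$, where $N_1,N_0\succeq0$ are supported on the eigenspaces of $P$ for the eigenvalues $1$ and $t_0$ respectively. Thus
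\[
\Lambda=\tau I-N_1+t_0N_0.
\]
Let $W_t$ be spanned by the eigenvectors of $P$ with eigenvalues at most $t$. It suffices to show that $W_{t_0}=0$.

Suppose $t<1$ and $W_t\ne0$. Consider the form $q(B)=\|\Pi_{W_t}P^{1/2}B\|_F^2$ on $\cL$. Relative to $\|P^{1/2}B\|_F^2$, its eigenvalues lie in $[0,1]$ and sum to $\tr(\Pi_{W_t}\Lambda)\ge\tau\dim W_t$.
The eigenvectors with eigenvalues at least $1/s$ therefore span a space $\mathcal B$ with
\[
\dim\mathcal B\ge\tau\dim W_t-1\ge4g\dim W_t.
\]
For $B\in\mathcal B$,
\[
\theta t\,\|(I-\Pi_{W_{\theta t}})B\|_F^2\le\|P^{1/2}B\|_F^2\le s\,q(B)\le st\,\|B\|_F^2.
\]
Lemma \ref{lem:count} gives $\dim\mathcal B\le2g\dim W_{\theta t}$, so $\dim W_{\theta t}\ge2\dim W_t$.
If $W_{t_0}\ne0$, then $L$ repetitions give $\dim W_1\ge2^L>p$, which is impossible.
\end{proof}

\begin{lemma}\label{lem:gamma}
If $n\ge Cg\log(2p)$, then $\E\log(3+p/\gamma)\le C\log^2(2p)$.
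\end{lemma}

\begin{proof}
Take $P$ and $B_a$ from Lemma \ref{lem:weight}. For a standard normal $x$, let $M$ be the $p\times s$ matrix with columns $P^{1/2}B_ax$, and put $V=M'M$. Then $\E V=I$ and $\E MM'=\Lambda\preceq\tau I$.
With $\tilde M$ an independent copy of $M$, the Gaussian fourth moment formula gives, for a unit vector $v$,
\[
v'(\E V^2)v=1+\E\|\tilde M'Mv\|^2+\E\,(\tilde M'Mv)'(M'\tilde Mv)\le1+2\tau\le3\tau.
\]
So $\E e^{-uV}\preceq(1-u+\frac32\tau u^2)I$. Let $\bar V$ be the average of $V$ over the $n$ observations. Using (F3) with $u=1/(6\tau)$,
\begin{equation}\label{eq:chern}
\Pr\{\lambda_{\min}(\bar V)\le1/2\}\le s\,e^{-n/(24\tau)}\le(2p)^{-8}.
\end{equation}
In particular $\E|\bar V|\ge2^{-s-1}$. Now put
\[
\xi=\log_+\{1/\lambda_{\min}(\bar V)\}\le\log_+(1/|\bar V|)+s\log_+\tr\,\bar V.
\]
The determinant $|\bar V|$ is a polynomial of degree $2s$, and $\E\,\tr\,\bar V=s$. By (F2) and Markov's inequality, $(\E\xi^2)^{1/2}\le Cs\log(2s)\le Cp^3$. The Cauchy--Schwarz inequality and \eqref{eq:chern} then give $\E\xi\le C$.

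For $B\in\cL$,
\[
\tr(BSB)\ge\frac1n\sum_i\|P^{1/2}Bx_i\|^2\ge\lambda_{\min}(\bar V)\,\|P^{1/2}B\|_F^2.
\]
Hence $\log(1/\gamma)\le\xi+C\log^2(2p)$, and the lemma follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:rate}]
Change variables so that $\Omega=I$, which leaves $g(\cL)$ unchanged. Combine Lemmas \ref{lem:mle} and \ref{lem:gamma}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:adapt}]
We use the standard argument for tempered posteriors; see Zhang (2006) \cite{Zha}. Change variables in the analysis so that $\Omega=I$, and condition on the first half of the data. The mass of $\mu$ is at most $e^{-p}(1+1/p)^{p(p-1)/2}\le1$.

Let $\ell(A)$ be the log-likelihood ratio of the remaining $m$ observations. Then $\E e^{\ell(A)/2}=e^{-mp\Delta_0(A)/4}$. By Jensen's inequality for the draw of $\tilde\Omega$,
\[
\frac{mp}4\,\E\Delta_0\le\E\log\int e^{mp\Delta_0/4+\ell/2}d\mu-\E\log\int e^{\ell/2}d\mu.
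\]
The first term is at most zero. Let $\mathcal U$ be the Frobenius ball of radius $1/(2\sqrt m)$ around $I$ in the true model. On it, $-\E\ell(A)\le\frac m2\|A-I\|_F^2\le1$. Another use of Jensen's inequality gives
\[
\frac{mp}4\,\E\Delta_0\le1+\log\{1/\mu(\mathcal U)\}.
\]

Let $S$ and $\gamma$ refer to the first half. By Lemma \ref{lem:mle}, $\|B\|_F\le(p/\gamma)\|B\|_G$ and $\|I\|_G\le\tr S$. So $\mathcal U$ contains the $\|\cdot\|_G$ ball around $I$ of radius $\eta=\min\{1,\gamma/(2p\sqrt m)\}$. By \eqref{eq:mass},
\[
\mu(\mathcal U)\ge e^{-p}p^{-|E(G)|}\eta^s(2+\tr S)^{-s-1}.
\]
Average over the first half and apply Lemma \ref{lem:gamma}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:graph}]
(a) Deleting an edge shrinks the parameter set. Deleting a vertex and contracting an edge are contractions of the model.
Let $\cN$ be a contraction of $\cL$, and let $\cN_1=\lim Q_k'\cN Q_k$ be a limit that is not $n$-regular. Apply $Q_k\oplus I$ to the limit given by Lemma \ref{lem:split}. A subsequence converges to a limit of $\cL$ that contains $\cN_1\oplus\R I$, and so is not $n$-regular. By Theorem \ref{thm:exact}, $n^*(\cN)\le n^*(\cL)$.
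The upper bounds follow from Theorem \ref{thm:main}, the inequality $g(G)\le\tw(G)+1$ of \cite{LV}, and the Barvinok--Pataki bound $g(g+1)/2\le s$ \cite{Bar,Pat}.

(b) We use the triangular lattice of Colin de Verdi\`ere \cite{CdV}, and include the verification. Its vertices are the exponents $\alpha$ of the monomials of degree $r-1$ in three variables. For each exponent $\beta$ of degree $r-2$, the vertices $\beta+e_1,\beta+e_2,\beta+e_3$ form a triangle. The form
\[
\sum_\beta(x_{\beta+e_1}+x_{\beta+e_2}+x_{\beta+e_3})^2
\]
belongs to the model. Its kernel $K$ consists of the linear functionals that vanish on the multiples of $y_1+y_2+y_3$. So $\dim K=r$, and $K$ contains $(y^\alpha)_\alpha$ whenever $y_1+y_2+y_3=0$.

Suppose a diagonal matrix with entries $d_\alpha$ restricts to zero on $K$. Then $\sum_\alpha d_\alpha z^\alpha=0$ for $z=(y_1\tilde y_1,y_2\tilde y_2,y_3\tilde y_3)$, where $y$ and $\tilde y$ both sum to zero. These $z$ cover an open set, since the differential at $y=(1,0,-1)$, $\tilde y=(0,1,-1)$ is onto. Hence all $d_\alpha$ vanish.
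There are $r(r+1)/2$ vertices, so the contraction is all of $\Sy^r$, whose threshold is $r$.

This graph is a minor of the $2r\times2r$ square lattice. Indeed, for $1\le j\le i\le r$, contract the two vertices in row $i$ and columns $r-i+2j-1$ and $r-i+2j$. Part (a) gives the lower bound with $r=\lfloor k/2\rfloor$, and also the upper bound.

(c) Chuzhoy and Tan (2021) \cite{CT} proved that treewidth at least $Ck^9\log^C(2k)$ forces a $k\times k$ lattice minor. Demaine and Hajiaghayi (2008) \cite{DH} proved that treewidth at least $C_Hk$ suffices for graphs with no $H$ minor. Combine these results with (a), (b) and $n^*\ge1$.

(d) The three stated classes are exactly the graphs with $g(G)\le2$, $3$ and $4$ \cite{LV}, which proves sufficiency. For necessity, $n^*(K_r)=r$, so by (a) it remains to show $n^*(K_{2,2,2})\ge5$.
Let $1,2,3$ be a triangle, and contract to the hyperplane $x_1+x_2+x_3=0$. A quadratic form vanishes there exactly when it is $x_1+x_2+x_3$ times a linear form. Each other vertex has a non-neighbor in the triangle, so the product lies in the model only if the linear form is supported on the triangle.
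The contraction thus has dimension $18-3=15$, and equals $\Sy^5$.
\end{proof}

\end{document}
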